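# The Price of Free Exploration in Dynamic Service Mode Control

Claude

*Autonomous unpublished manuscript*

## Abstract

A server that switches between a fast base mode and a slow premium mode samples both during ordinary threshold control. Xing, Hu, Kalvit and Sarhangian used this free exploration to show that a greedy policy learns the unknown rewards with bounded regret. We determine how small the bound can be as the holding cost $c$ tends to zero. We consider policies that do not know the horizon and measure regret against the optimal threshold policy. The reward advantage of the premium mode ranges over a fixed positive interval, away from ties between thresholds. For Gaussian rewards, the minimax total regret has order $c^{-1}\log(1/c)$ when the premium mode is stable, $\log^2(1/c)$ when it is critically loaded, and $c$ when it is overloaded and the interval is wide enough. In the first two regimes we also find the leading constant. One algorithm, which needs only sub-Gaussian rewards, gives all three upper bounds. The greedy policy pays $e^{\Omega(1/c)}$, $\Omega(c^{-1/2})$ and $\Omega(1)$, respectively. In the last two regimes, every policy that revises its threshold only when the system empties is suboptimal by a power of $1/c$.

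## 1 Introduction

Providers that adopt a slower but possibly better way of serving customers, such as AI-assisted drafting of replies, must learn its value while managing congestion. Xing et al. [14] model this problem as a single-server queue with two modes and unknown mean rewards. They prove $\tilde O(\sqrt T)$ regret in general. If the optimal threshold is known to exceed one, they show that a greedy policy has $O(1)$ regret, because the queue itself generates samples of both modes. At that point the dependence on the horizon cannot be improved, and the whole difficulty lies in the constant. The constant matters most when holding costs are small relative to rewards, as in their case study. The optimal threshold is then high, and free samples of the base mode may be rare.

We therefore study the total regret over an infinite horizon as the holding cost $c$ tends to zero. Our benchmark is the optimal threshold policy, started from the same empty system. We let the difference $\Delta$ between the mean rewards range over $[A,B]\subset(0,\infty)$, away from values at which two thresholds tie. The table gives the worst-case cost of learning for horizon-free policies and Gaussian rewards of variance $\sigma^2$. Here $\lambda$ is the arrival rate, $\mu^p$ is the premium service rate, and $\tau$ is an explicit multiple of $c$. The last column assumes $B/A>(\lambda/\mu^p)^2$.

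| | Bi-stable, $\lambda<\mu^p$ | Critical, $\lambda=\mu^p$ | Uni-stable, $\lambda>\mu^p$ |
|---|---|---|---|
| Best policy | $\sim\frac{\sigma^2}{2\tau}\log\frac1c$ | $\sim\frac{\sigma^2}{24A}\log^2\frac1c$ | $\Theta(c)$ |
| Any policy updated once per busy cycle | at least the above | $\Omega(c^{-1/4})$ | $\Omega(1)$ |
| Greedy policy of [14] | $e^{\Omega(1/c)}$ | $\Omega(c^{-1/2})$ | $\Omega(1)$ |

Three conclusions follow. First, learning becomes cheaper as the load grows, and its cost vanishes with $c$ only in the uni-stable regime. Second, the greedy policy is far from optimal in every regime. Third, updating once per busy cycle, as both algorithms of [14] do, is itself costly once the premium mode cannot stabilize the queue.

**Related work.** First, bounded regret is known for several queueing problems: scheduling [5], server selection [11], load balancing [13], and admission control with a positive optimal threshold [1]. The closest result is Theorem 3 of [14], whose workshop version we cite throughout. It leaves the constant unspecified. Freund et al. [2] study how a different transient cost of learning scales with traffic slackness. We know of no earlier sharp asymptotics for the bounded regret of learning a threshold.

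Second, the optimality of thresholds under full information is classical [12]. Our function $F$ plays the role of the function that determines Naor's admission threshold [9].

Third, we borrow from the bandit literature. The change of measure is that of Lai and Robbins [7], with the cost of overshooting the threshold in place of the horizon. Our bi-stable bonus has the variance-over-temperature form of O'Donoghue [10], which also arises in estimation under linear-exponential loss [15]. Regret proportional to an inverse temperature, up to logarithms, appears in KL-regularized bandits [3]. Squared logarithms appear in Lai's Bayes regret [6] and in the markdown pricing problem of Jia et al. [4], where a price must be approached cautiously from one side. Our critical regime behaves similarly, although the threshold may move freely.

## 2 Model and Problem Formulation

We use the model of [14], with time scaled so that the Poisson arrival rate is $\lambda=1$. The system starts empty, $Q(t)$ is the number of jobs present, and each job incurs holding cost at rate $c>0$.

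**Service modalities.** The server switches preemptively between a base mode $b$ and a premium mode $p$, with exponential service rates $\mu^b>\max\{1,\mu^p\}$. Write $\rho=1/\mu^p$. The system is *bi-stable* if $\rho<1$, *critical* if $\rho=1$, and *uni-stable* if $\rho>1$.

**Rewards.** The $k$-th completion in mode $u$ pays the $k$-th term of an i.i.d. $\sigma$-sub-Gaussian sequence with mean $r^u$. The two sequences are independent of each other and of the arrival and service clocks. We assume $\Delta=r^p-r^b>0$. Lower bounds use *Gaussian instances*: rewards are normal with variance $\sigma^2$, the mean $r^p$ is fixed and may be known, and only $\Delta$ varies.

**Policies.** A policy chooses the mode $u_t$ from the observed past and an independent random seed. It may depend on $c$, the rates and $\sigma$, but not on the horizon. The threshold-$K$ policy uses the base mode exactly when $Q(t)\ge K$. A policy is *episodic* if it chooses a threshold at the start of each busy cycle and keeps it until the system empties.

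**Objective.** Let $\mathtt{VAL}(K)$ be the long-run average of rewards minus holding costs under threshold $K$, and let $\mathtt{OPT}=\sup_K\mathtt{VAL}(K)$. As in [14], $\mathtt{Regret}_\pi(T)$ is $T\cdot\mathtt{OPT}$ minus the expected net reward of $\pi$ on $[0,T]$. Even the optimal threshold policy $\pi^*$ has nonzero regret, because it starts empty and leaves jobs unfinished. We remove this term and define the *cost of learning*

$$\mathtt{Cost}_\pi(\Delta)=\limsup_{T\to\infty}\big[\mathtt{Regret}_\pi(T)-\mathtt{Regret}_{\pi^*}(T)\big].$$

In the bi-stable regime the removed term is $O(1)$ as $c\to0$ (Appendix A), so our asymptotics there also hold for $\limsup_T\mathtt{Regret}_\pi(T)$. In the other regimes it need not be negligible.

## 3 Full Information Setting

One function describes both the optimal threshold and the cost of every mistake. Put $\kappa=1-\mu^p/\mu^b$ and $s=\kappa c/(\mu^b-1)$. Let $F:\mathbb R\to\mathbb R$ be continuous, with $F(0)=0$ and slope $\delta_j$ on $[j-1,j]$, where

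$$\delta_j=s\quad(j\le0),\qquad \delta_{j+1}=\rho(\delta_j+\kappa c)\quad(j\ge0).\tag{1}$$

Since $\delta_1=\rho\mu^bs>s$ and $\delta_{j+1}-\delta_j=\rho^j(\delta_1-s)$ for $j\ge0$, the function $F$ is increasing and convex. Write $\xi=\xi(\Delta)=F^{-1}(\Delta)$. Define $\Gamma(0,\cdot)=0$ and, for $q\ge1$,

$$\Gamma(q,b)=\mu^bF(\xi-q)^+,\qquad\Gamma(q,p)=\mu^bs\,(q-\xi)^+ .\tag{2}$$

**Proposition 1 (Optimal threshold and cost of mistakes).** *The threshold $Q^*(\Delta)=\lceil\xi\rceil$ is optimal. It is the only optimal threshold unless $\xi$ is an integer, in which case $\xi+1$ is also optimal. For any policy, let*

$$G=\mathbb E\int_0^\infty\Gamma(Q(t),u_t)\,dt .$$

*If $G<\infty$, then $\sup_T\mathtt{Regret}_\pi(T)<\infty$. If $\xi$ is not an integer, then $\mathtt{Cost}_\pi(\Delta)=G$, whether or not $G$ is finite.*

Thus a base completion at level $q$ costs $F(\xi-q)^+$, and premium service above level $\xi$ costs $\mu^bs(q-\xi)$ per unit time. Solving (1) gives, for $y\ge0$,

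$$\begin{aligned}
&\rho<1: && F(y)=\tau\log(1/\rho)\,y+O(c),\qquad \tau:=\frac{\kappa c}{(\mu^p-1)\log\mu^p};\\
&\rho=1: && \delta_j=s+j\kappa c\ \ (j\ge0),\qquad \sqrt{F(y)}=\sqrt{\kappa c/2}\,\big(y+O(1)\big);\\
&\rho>1: && F(y)\asymp c\rho^y\ \ (y\ge\tfrac12),\qquad F(y+1)/F(y)\to\rho\ \ (y\to\infty).
\end{aligned}\tag{3}$$

For fixed $\Delta$, the optimal threshold therefore has order $1/c$, $c^{-1/2}$ and $\log(1/c)$ in the three regimes.

## 4 Online Learning Setting: The Optimal Constant

Fix $0<A<B$ and an arbitrarily small $\gamma\in(0,1/2)$, and let

$$\Theta_c=\{\Delta\in[A,B]:\operatorname{dist}(\xi(\Delta),\mathbb Z)\ge\gamma\},\qquad L=\log(1/c).$$

From now on, limits are taken as $c\to0$ and statements hold for sufficiently small $c$. The symbol $C$ and the constants in $O(\cdot)$ and $\asymp$ may depend on all fixed parameters, but not on $c$, $\Delta$ or the number of samples. We begin with lower bounds.

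**Theorem 1 (Lower bounds on the cost of learning).** *Consider Gaussian instances and any family of policies $\pi=\pi_c$. Fix $A'\in(A,B)$.*

*(i) Let $\rho<1$. If $\sup_{\Theta_c}\mathtt{Cost}_\pi\le c^{-O(1)}$, then uniformly over $\Delta\in\Theta_c\cap[A',B]$,*
$$\mathtt{Cost}_\pi(\Delta)\ge(1-o(1))\,\frac{\sigma^2}{2\tau}\,L .$$

*(ii) Let $\rho=1$. If $\sup_{\Theta_c}\mathtt{Cost}_\pi\le c^{-o(1)}$, then uniformly over $\Delta\in\Theta_c\cap[A',B]$,*
$$\mathtt{Cost}_\pi(\Delta)\ge(1-o(1))\,\frac{\sigma^2}{24\Delta}\,L^2 .$$

*(iii) Let $\rho>1$ and $B>\rho^2A$. Then $\sup_{\Theta_c}\mathtt{Cost}_\pi\ge c/C$.*

Parts (i) and (ii) hold at each instance, and the constant in (ii) does not involve the base service rate. Their source is an asymmetry. Letting the queue climb $d$ levels past $Q^*$ costs about $c\rho^{-d}$ when $\rho<1$ and $cd^3$ when $\rho=1$. A good policy must therefore approach $Q^*$ from below and pay for its base samples along the way.

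Algorithm 1 does this with the smallest bonus that controls the overshoot. It updates according to the number of base samples, without waiting for the system to empty.

---

**Algorithm 1** Staged threshold control with a bonus for the base mode

- **Input:** Rates, $c$, $\sigma$, interval $[A,B]$, accuracy $\eta\in(0,1/2]$.
- **Initialize:** $n_0=0$. Let $w_0$ be the constant of Lemma 4, which depends only on the rates.
- **For** $i=0,1,\dots$, with $n=n_i$:
  1. The stage is *early* if $n<c^{-4}$ and *late* otherwise. Its *range* is $[A,B]$ if early and $[F(2),B]$ if late. Set $w=1/\eta$ if the stage is early and $\rho\le1$, and $w=w_0$ otherwise. Set $v=(1+1/w)\sigma^2$.
  2. If $n=0$ or fewer than $wn$ premium rewards have been seen, the stage is *starved*. In that case let $\tilde\Delta$ be the left end of the range.
  3. Otherwise let $\hat\Delta_n$ be the mean of the first $\lceil wn\rceil$ premium rewards minus the mean of the first $n$ base rewards. Let $\tilde\Delta$ be the point of the range nearest to $\hat\Delta_n-b_n$, where, with $\ell_n=\max\{0,\log(c^{-1/2}n^{-3/2})\}$,
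  $$b_n=\begin{cases}v/(2\tau n)&\text{early stage, }\rho<1,\\ \sqrt{2v\ell_n/n}&\text{early stage, }\rho=1,\\ 0&\text{otherwise.}\end{cases}$$
  4. Use threshold $Q^*(\tilde\Delta)$ until $j_i=1+\lfloor\eta n\rfloor$ further base completions have occurred. Set $n_{i+1}=n+j_i$.

---

**Theorem 2 (Upper bounds for Algorithm 1).** *Let the rewards be $\sigma$-sub-Gaussian with both means unknown. Algorithm 1 has bounded regret on every instance with $Q^*>1$ and $\Delta\le B$. Uniformly over $\Delta\in\Theta_c$,*

$$\mathtt{Cost}(\Delta)\le\begin{cases}(1+4\eta)\dfrac{\sigma^2}{2\tau}L+O(1/c),&\rho<1,\\[2mm](1+4\eta)\dfrac{\sigma^2}{24\Delta}L^2+O(L^{3/2}),&\rho=1,\\[2mm]O(c),&\rho>1.\end{cases}$$

The first assertion shows that bounded regret does not depend on guessing $A$ correctly.

The two theorems give the first row of the table. Indeed, by Theorem 2 any nearly minimax family satisfies the hypotheses of Theorem 1, and we may let $\eta\downarrow0$ and $A'\downarrow A$.

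**Corollary 1 (Minimax cost).** *For Gaussian instances, $\inf_\pi\sup_{\Theta_c}\mathtt{Cost}_\pi$ is asymptotic to $\sigma^2L/(2\tau)$ if $\rho<1$ and to $\sigma^2L^2/(24A)$ if $\rho=1$. It is $\Theta(c)$ if $\rho>1$ and $B>\rho^2A$.*

**Episodic and greedy policies.** The greedy policy of [14] is episodic. It uses threshold 2 in the first cycle. Once both modes have been sampled, it maximizes $\mathtt{VAL}$ at the empirical means over $\{2,\dots,\bar Q\}$. We allow any cap $\bar Q\ge Q^*(B)$.

**Theorem 3 (Lower bounds for episodic and greedy policies).** *Consider Gaussian instances.*

*(i) Every episodic policy has $\sup_{\Theta_c}\mathtt{Cost}\ge c^{-1/4}/C$ if $\rho=1$, and $\sup_{\Theta_c}\mathtt{Cost}\ge1/C$ if $\rho>1$ and $B>\rho^2A$.*

*(ii) Fix $B'\in(A,B)$. At every $\Delta\in\Theta_c\cap[A,B']$, the greedy policy has $\mathtt{Cost}(\Delta)\ge c\,e^{(B-\Delta)/\tau}/C$ if $\rho<1$, and $\mathtt{Cost}(\Delta)\ge c^{-1/2}/C$ if $\rho=1$.*

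We do not claim matching upper bounds for these restricted classes.

**The patient messaging example.** The case study of [14] has $\mu^b=0.769$, $\mu^p=0.659$, $\Delta=0.32$ and $c=0.01$, with time in minutes. Choosing the arrival rate $0.5$ and rescaling time, (1) gives $\xi\approx36.9$, so $Q^*=37$. The optimal policy then completes about one job in 30,000 in the base mode. One unlucky base reward can raise the greedy threshold much further, and postpone the next base reward exponentially. This is the mechanism behind Theorem 3(ii).

## Appendix A: Proof of Proposition 1

**Optimality equation.** Let $x(q)=(\Delta-F(\xi-q))/\kappa$, so that $x(0)=0$. Set $D(q)=x(q)-r^p$, $h(q)=-\sum_{i=1}^qD(i)$ and $g=r^p-x(1)$. The function $h$ is bounded above and has quadratic growth. Let $\mathcal L^u$ be the generator of the queue in mode $u$, and let $f^u(q)=\mu^ur^u\mathbf 1\{q\ge1\}-cq$.

For $q\ge0$ we have
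$$f^p(q)+\mathcal L^ph(q)=r^p-cq-x(q+1)+\mu^px(q).$$
For $q\ge1$, the corresponding expression for the base mode is smaller by $\mu^b(\Delta-\kappa x(q))=\mu^bF(\xi-q)$. The maximum over modes is therefore
$$M(q)=r^p-cq-x(q+1)+\mu^px(q)+\mu^bF(\xi-q)^-,\qquad M(0)=g .$$
With $y=\xi-q$, the quantity $\kappa(M(q)-M(q-1))$ equals
$$-\kappa c-[F(y)-F(y-1)]+\mu^p[F(y+1)-F(y)]+(\mu^b-\mu^p)[F(y)^--F(y+1)^-].$$
This expression is linear between consecutive integers $y$. At integers $y\ge0$ it vanishes by (1). At integers $y\le-1$ it equals $-\kappa c+(\mu^b-1)s=0$. Hence $M\equiv g$, and $f^u+\mathcal L^uh=g-\Gamma(\cdot,u)$.

The queue is dominated by the arrival process, so Dynkin's formula applies and gives

$$gT-\mathbb E\int_0^Tf^{u_t}(Q(t))\,dt=\mathbb E\int_0^T\Gamma(Q(t),u_t)\,dt+\mathbb E\,h(Q(T)).\tag{4}$$

Every threshold policy has a geometrically ergodic queue, and $\mathbb Eh(Q(T))$ converges to the stationary mean of $h$. Thus $g-\mathtt{VAL}(K)$ is the stationary mean of $\Gamma$. This identifies the optimal thresholds and shows that $g=\mathtt{OPT}$. The left side of (4) is then the regret, which is at most $G+\sup h$.

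When $\rho<1$, the slopes of $F$ are $O(c)$, so $|h(q)|\le C(q+cq^2)$. The stationary tail is at most $\rho^q$. Hence $\lim_T\mathtt{Regret}_{\pi^*}(T)=O(1)$, as stated in §2.

**The identity $\mathtt{Cost}=G$.** Suppose $\xi$ is not an integer. In this paragraph and the next two, constants may depend on the whole instance. The net reward of $\pi^*$ over time $t$ from level $q$ is $W_t(q)=gt+h(q)-\mathbb E^*_qh(Q(t))$. Hence $D_t(q):=W_t(q-1)-W_t(q)$ converges to $D(q)$ as $t\to\infty$. For $q>Q^*$, couple copies started at $q$ and $q-1$ until the time $\zeta_q$ at which the upper one reaches $Q^*$. Both use the base mode until then, so
$$D_t(q)=c\,\mathbb E\min(t,\zeta_q)+\mathbb E[D_{t-\zeta_q}(Q^*);\zeta_q<t].$$
Since $\mathbb E\zeta_q=(q-Q^*)/(\mu^b-1)$, we obtain $|D_t(q)|\le Cq$ and $D_t(q)\ge c\,\mathbb E\min(t,\zeta_q)-C$.

Let $u^*$ be the optimal mode at level $q\ge1$, and put
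$$\Gamma_t(q,u)=\mu^{u^*}(r^{u^*}+D_t(q))-\mu^u(r^u+D_t(q)),\qquad \Gamma_t(0,\cdot)=0.$$
Dynkin's formula for $W_{T-t}(Q(t))$ yields
$$X(T):=\mathtt{Regret}_\pi(T)-\mathtt{Regret}_{\pi^*}(T)=\mathbb E\int_0^T\Gamma_{T-t}(Q(t),u_t)\,dt .$$
We have $\Gamma_t\to\Gamma$. Also $\Gamma(q,u)\ge q/C$ whenever $u\neq u^*$, so $|\Gamma_t|\le C\Gamma$. If $G<\infty$, dominated convergence gives $X(T)\to G$.

If $G=\infty$, let $\bar\Gamma_\alpha=\int_0^\infty\alpha e^{-\alpha t}\Gamma_t\,dt$. Fubini's theorem gives
$$\int_0^\infty\alpha e^{-\alpha T}X(T)\,dT=\mathbb E\int_0^\infty e^{-\alpha t}\bar\Gamma_\alpha(Q(t),u_t)\,dt .$$
The lower bound on $D_t$ shows that $\bar\Gamma_\alpha(q,p)\ge0$ for all $q\ge q_0$ and $\alpha\le\alpha_0$, with suitable $q_0$ and $\alpha_0$. At the finitely many remaining non-optimal pairs, $\bar\Gamma_\alpha\to\Gamma>0$ as $\alpha\downarrow0$. So $\bar\Gamma_\alpha\ge0$ everywhere for small $\alpha$. By Fatou's lemma the right side tends to infinity, and hence $\limsup X(T)=\infty$. ∎

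## Appendix B: Proof of Theorem 1

We use level crossing repeatedly. Consider a period between two stopping times, with finite expected length. Let $T_q=T_q^p+T_q^b$ be the expected time spent at level $q$, split by mode. Comparing crossings in the two directions gives, for $q\ge1$,

$$T_{q-1}=\mu^pT^p_q+\mu^bT^b_q+\mathbb P(Q_{\rm end}\ge q)-\mathbb P(Q_{\rm start}\ge q).\tag{5}$$

Let $S_n$ be the time of the $n$-th base completion. Let $E_{n,m}$ be the event that the queue reaches level $m$ before $S_n$. Under every policy, each level is reached in finite expected time. Outside $E_{n,m}$, the $n$-th base completion therefore occurs, and does so below level $m$. By Proposition 1, for any set of indices $n$ and any levels $m_n$,

$$\mathtt{Cost}(\Delta)\ge\sum_nF(\xi-m_n)^+\,\big(1-\mathbb P_\Delta(E_{n,m_n})\big).\tag{6}$$

**Lemma 1 (Climbing).** *Let $\Delta'\in\Theta_c$ and $d=m-\xi(\Delta')\ge4$. Under any policy,*
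$$\mathbb P_{\Delta'}(E_{n,m})\le\begin{cases}C\rho^d\,\big(n+\mathtt{Cost}(\Delta')/c\big),&\rho<1,\\ C\big(n/d^2+\mathtt{Cost}(\Delta')/(cd^3)\big),&\rho=1.\end{cases}$$

*Proof.* Write $\xi'=\xi(\Delta')$ and $P=\mathbb P_{\Delta'}(E_{n,m})$. Apply (5) from time zero until the earlier of $S_n$ and the hitting time of $m$. It gives $T_{q-1}\ge\mu^pT_q+P$ for $1\le q\le m$, so

$$T_q\ge P\sum_{i=0}^{m-q-1}\rho^{-i}\qquad(q<m).\tag{7}$$

The expected time in base service during this period is at most $n/\mu^b\le n$. Premium service at levels $q\ge\xi'+z$ costs at least $sz$ per unit time. Therefore
$$\sum_{q\ge\xi'+z}T_q\le n+\frac{\mathtt{Cost}(\Delta')}{sz}.$$
If $\rho<1$, take $z=1$ and keep only the term $q=\lceil\xi'\rceil+1$, which is at least $P\rho^{3-d}$. If $\rho=1$, take $z=d/2$, for which the left side is at least $Pd^2/16$. ∎

**Lemma 2 (Change of measure).** *Let $I=n(\Delta-\Delta')^2/(2\sigma^2)>0$ and $\eta>0$. For Gaussian instances,*
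$$\mathbb P_\Delta(E_{n,m})\le e^{(1+\eta)I}\,\mathbb P_{\Delta'}(E_{n,m})+\frac{2}{\eta^2I}.$$

*Proof.* The event depends only on the first $n$ base rewards and on variables whose law does not involve $\Delta$. Under $\mathbb P_\Delta$, the log-likelihood ratio of those rewards is $N(I,2I)$. Split according to whether it exceeds $(1+\eta)I$, and apply Chebyshev's inequality. ∎

Fix a small $\eta>0$. All estimates in the next two proofs are uniform in $n$ and in $\Delta\in\Theta_c\cap[A',B]$.

**Proof of (i).** For $c^{-1-\eta}\le n\le c^{-2+\eta}$, put $J=\sigma^2/(n\tau^2)$ and $y=J/\log(1/\rho)$. Then $J\ge c^{-\eta}/C$ and $\tau J=O(c^\eta)$. Choose $\Delta'$ so that $\xi(\Delta')$ is a half-integer nearest to $\xi-y$. By (3), $\Delta-\Delta'=\tau J+O(c)$. Hence $\Delta'\in\Theta_c$ and $I\sim J/2$.

Take $m_n=\lfloor\xi-(\frac12-\eta)y\rfloor$, so that $d=(\frac12+\eta)y+O(1)$. Lemma 1 and the hypothesis give $\mathbb P_{\Delta'}(E_{n,m_n})\le c^{-O(1)}e^{-(1/2+\eta)J}$. By Lemma 2,
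$$\mathbb P_\Delta(E_{n,m_n})\le c^{-O(1)}e^{-\eta J/3}+o(1)=o(1).$$
Moreover $F(\xi-m_n)\sim(\frac12-\eta)\sigma^2/(n\tau)$. Summing in (6) gives
$$\mathtt{Cost}(\Delta)\ge(1-o(1))(\tfrac12-\eta)(1-2\eta)\,\sigma^2L/\tau .$$
Let $\eta\downarrow0$. ∎

**Proof of (ii).** For $c^{-\eta}\le n\le c^{-1/3+\eta}$, we have $\frac32\eta L\le\ell_n\le L/2$. Put $y=\sigma\sqrt{\ell_n/(\kappa c\Delta n)}$, so that $y\to\infty$ and $y/\xi\to0$. Choose $\Delta'$ so that $\xi(\Delta')$ is a half-integer nearest to $\xi-(1-\eta)y$. The slope of $F$ between $\xi(\Delta')$ and $\xi$ is asymptotic to $\sqrt{2\kappa c\Delta}$. Hence $\Delta'\in\Theta_c$ and $I\sim(1-\eta)^2\ell_n$. In particular, $(1+\eta)I\le(1-\eta)\ell_n$ for small $c$.

Take $m_n=\lfloor\xi-(1-2\eta)y\rfloor$, so that $d\sim\eta y\ge(cn)^{-1/2}/C$. Then
$$\frac1{cd^3}\le Cc^{1/2}n^{3/2}=Ce^{-\ell_n},\qquad\frac n{d^2}\le Ccn^2\le Ce^{-\ell_n}.$$
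Lemmas 1 and 2 give $\mathbb P_\Delta(E_{n,m_n})\le c^{-o(1)}e^{-\eta\ell_n}+o(1)=o(1)$. By (3), $F(\xi-m_n)\sim(1-2\eta)^2\sigma^2\ell_n/(2\Delta n)$. Now (6) yields
$$\mathtt{Cost}(\Delta)\ge(1-o(1))(1-2\eta)^2\,\frac{\sigma^2L^2}{2\Delta}\int_\eta^{1/3-\eta}\Big(\frac12-\frac{3t}2\Big)dt .$$
The integral tends to $1/12$ as $\eta\downarrow0$. ∎

**Proof of (iii).** By (3) and $B>\rho^2A$, the set $\Theta_c$ contains two instances with $\xi=k-\frac12$ and $\xi=k+\frac12$, for some integer $k$. Let $\zeta$ be the first time at which a base completion occurs or the queue leaves level $k$. It is almost surely finite, and the path up to $\zeta$ has the same law in both instances.

Call a time before $\zeta$ *active* if the queue is at level $k$ or a job is in base service. The intensity of $\zeta$ is at most $1+\mu^b$ at active times and zero otherwise. The expected active time is thus at least $1/(1+\mu^b)$. At active times, the values of $\Gamma$ in the two instances sum to at least $s/2$. The two costs therefore sum to at least $c/C$. ∎

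## Appendix C: Proof of Theorem 2

We bound $G$ stage by stage. Call a stage *wrong* if its threshold is not optimal.

**Lemma 3 (Cost of a stage).** *Use threshold $K$, from any initial level, until $j$ base completions have occurred. The expected contribution to $G$ is zero if $K$ is optimal, and at most $jF(\xi-K)$ if $K<\xi$. If $d=K-\xi>1$, it is at most*
$$Cc\,(j+d)\,\rho^{-d}\quad(\rho<1),\qquad Cc\,(j+d)\,d^2\quad(\rho\ge1).$$

*Proof.* The first two claims follow from (2). If $K>\xi$, only premium service at levels $\xi<q<K$ is charged. At most $j$ transitions go from $K$ to $K-1$. Hence (5) gives $T_{K-1}\le j+1$, and $T_{q-1}\le T_q/\rho+1$ for $1\le q<K$. By induction,
$$T_q\le(j+K-q)\max(1,1/\rho)^{K-1-q}.$$
Multiply by $\mu^bs(q-\xi)$ and sum. When $\rho<1$, use $\sum_{q>\xi}(q-\xi)\rho^{q-\xi}\le C$. ∎

Let $N^p(t)$ and $N^b(t)$ count the completions in each mode.

**Lemma 4 (Supply of premium samples).** *(a) There is $w_0>0$, depending only on the rates, such that any policy that uses the base mode only at levels $q\ge2$ satisfies*
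$$\mathbb P(S_n<\infty,\,N^p(S_n)<w_0n)\le e^{-w_0n}.$$

*(b) Let $\rho\le1$ and $w>0$. There are $q_0,\theta_0>0$, depending only on $w$ and the rates, such that any policy that uses the base mode only at levels $q\ge q_0$ until $S_n$ satisfies*
$$\mathbb P(S_n<\infty,\,N^p(S_n)<wn)\le e^{-\theta_0n}.$$

*Proof.* For small $\theta>0$, put $x=\theta(1-1/\mu^b)/2$. Then
$$\psi:=e^\theta-1+\mu^b(e^{x-\theta}-1)=-(\mu^b-1)\theta/2+O(\theta^2)<0 .$$
We choose $y>0$ and a function $\phi\ge1$ with $\phi(0)=\phi(1)=1$ so that $\phi(Q)e^{xN^b-yN^p}$ is a supermartingale until $S_n$. Optional stopping then bounds the probability in question by $e^{-(x-wy)n}$. The drift at level zero vanishes. At $q\ge1$, the drifts in the two modes are positive multiples of
$$\begin{aligned}\beta^b(q)&=\phi(q+1)-\phi(q)+\mu^b\big(e^x\phi(q-1)-\phi(q)\big),\\ \beta^p(q)&=\phi(q+1)-\phi(q)+\mu^p\big(e^{-y}\phi(q-1)-\phi(q)\big).\end{aligned}$$

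For (a), take $\phi(q)=e^{\theta(q-1)^+}$ and $y=1$. Then $\beta^b(q)=\psi\phi(q)<0$ for $q\ge2$. Also $\beta^p(q)/\phi(q)\le e^\theta-1-\mu^p(1-e^{-1})<0$ for small $\theta$. Set $w_0=x/2$.

For (b), take $\phi(q)=\cosh(\theta(q-1)^+)$ and $y=2\theta^2$, with $\theta$ small enough that $wy\le x/2$. Since $\mu^p\ge1$,
$$\beta^p(q)/\phi(q)\le2(\cosh\theta-1)-(1-e^{-y})e^{-\theta}=-\theta^2+O(\theta^3)<0 .$$
Finally, $\beta^b(q)/\phi(q)\to\psi<0$ as $q\to\infty$, which determines $q_0$. ∎

**Common estimates.** All thresholds are at least 2, and all early thresholds are at least $Q^*(A)\to\infty$. By Lemma 4, the stage with $n_i=n$ is starved with probability at most $e^{-n/C}$.

Define $Z_n=\hat\Delta_n-\Delta$ from the reward sequences, whether or not the stage is starved. It is centered and sub-Gaussian with variance proxy $v/n$.

The sizes $n_i$ grow at least geometrically, and $j_i\le2n_i$ for $i\ge1$. If $n_i\ge1/\eta$, then $j_i/n_i\le2\eta$, and so

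$$j_i/n_i\le(1+2\eta)\log(n_{i+1}/n_i).\tag{8}$$

**Bounded regret.** Fix $c$ and an instance with $\xi>1$ and $\Delta\le B$. There are finitely many early stages, each with finite cost. A late stage that is not starved uses an optimal threshold whenever $|Z_n|$ is below a positive constant depending on the instance. This includes integer $\xi$, where both neighboring thresholds are optimal. Late stages are therefore wrong with probability exponentially small in $n$. By Lemma 3 their cost is at most linear in $n$. Hence $G<\infty$, and Proposition 1 applies.

From now on let $\Delta\in\Theta_c$, and put $\tilde\xi=\xi(\tilde\Delta)$. Let $\epsilon$ equal $c$, $\sqrt c$ and $1$ in the three regimes, respectively. The slope of $F$ on $[\xi(A)-1,\xi(B)+1]$ has order $\epsilon$. In a wrong stage, therefore,

$$|\tilde\xi-\xi|\ge\gamma,\qquad|\tilde\Delta-\Delta|\ge\epsilon/C.\tag{9}$$

The range contains $\Delta$, so projection moves the estimate toward $\Delta$ without crossing it.

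**Late stages and starved stages.** Thresholds are at most $C/c$, so a late stage costs at most $e^{C/c}n$. It is wrong with probability at most $3e^{-nc^2/C}$. The sum over $n\ge c^{-4}$ is $o(c)$.

A starved early stage uses $Q^*(A)\le Q^*$, and costs at most $j_iF(\xi-\xi(A))$. This is at most $Bj_i$ in every regime, and at most $Ccj_i$ when $\rho>1$, because then $\xi(B)-\xi(A)\le C$. These stages contribute $O(1)$ in total, and $O(c)$ when $\rho>1$.

It remains to treat early stages that are not starved. Write $n=n_i$, $j=j_i$, $K=\lceil\tilde\xi\rceil$ and $d=K-\xi$.

**Bi-stable regime.** If $K<\xi$, convexity and $F(0)=0$ give
$$F(\xi-K)\le F(\xi)-F(K)\le\Delta-\tilde\Delta\le\min\{B,(b_n-Z_n)^+\}.$$
If $K>Q^*$, then $d\le C/c$, and (3) gives $\rho^{-d}\le Ce^{(Z_n-b_n)/\tau}$. The bonus was chosen so that
$$\mathbb E\,e^{(Z_n-b_n)/\tau}\le e^{v/(2n\tau^2)-b_n/\tau}=1 .$$
By Lemma 3, the expected cost of the stage is at most
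$$j\min(B,b_n)+j\sqrt{v/n}+C(cj+1).$$
Sum over $n\le C_0c^{-2}$, where $C_0$ is a large constant. The last two terms contribute $O(1/c)$, and so does the first term over $n\le1/c$. By (8), the rest of the first term contributes at most $(1+2\eta)vL/(2\tau)+O(1/c)$.

For $n>C_0c^{-2}$, the bonus is less than half the margin in (9), so a wrong stage requires $|Z_n|\ge c/C$. It then costs at most $Cn(|Z_n|+ce^{Z_n/\tau})$. The bracket has second moment $O(c^2)$. By Cauchy–Schwarz, the expected cost is at most $Ccn\,e^{-nc^2/C}$, which sums to $O(1/c)$ over these stages. Since $v=(1+\eta)\sigma^2$ and $(1+\eta)(1+2\eta)\le1+4\eta$, the bound follows.

**Critical regime.** First let $n\le1/c$. There are $O(L)$ such stages.

If $K>Q^*$, put $Y=(Z_n-b_n)^+$. By (9), $d\le C(\tilde\xi-\xi)\le Cc^{-1/2}Y$. Lemma 3 bounds the cost by $C(nY^2+c^{-1/2}Y^3)$. Since $\mathbb P(Y>y)\le e^{-\ell_n}e^{-ny^2/(2v)}$, its expectation is at most
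$$C\big(1+c^{-1/2}n^{-3/2}e^{-\ell_n}\big)\le C .$$
Overshooting therefore contributes $O(L)$.

If $K<\xi$, put $z=\Delta-\tilde\Delta\le b_n+|Z_n|$. By (3),

$$\sqrt{F(\xi-K)}\le\sqrt\Delta-\sqrt{\tilde\Delta}+C\sqrt c\le\frac z{2\sqrt\Delta}+Cz^2+C\sqrt c.\tag{10}$$

Since $z\le B$, this also gives $F(\xi-K)\le C(z^2+c)$. Hence each of the $O(\log L)$ stages with $n<L^2$ contributes $O(L)$.

For $L^2\le n\le1/c$, both $b_n^2$ and $\sqrt c$ are $O(n^{-1/2})$. Taking second moments in (10),
$$\mathbb E\,F(\xi-K)^+\le\Big(\frac{b_n}{2\sqrt\Delta}+\frac C{\sqrt n}\Big)^2\le\frac{v\ell_n}{2\Delta n}+\frac{C\sqrt L}n ,$$
where the expectation is restricted to the event that the stage is not starved. The value of $\ell_n$ changes by $O(1)$ from one stage to the next. By (8), these stages contribute at most
$$(1+2\eta)\frac v{2\Delta}\int_0^{L/3}\Big(\frac L2-\frac{3t}2\Big)dt+O(L^{3/2})=(1+2\eta)\frac{vL^2}{24\Delta}+O(L^{3/2}).$$

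For $n>1/c$ the bonus is zero, and a wrong stage requires $|Z_n|\ge\sqrt c/C$. The preceding bounds show that it costs at most $C(nZ_n^2+c^{-1/2}|Z_n|^3)$, which has bounded second moment. Its expected cost is at most $Ce^{-nc/C}$, and these terms sum to $O(1)$.

**Uni-stable regime.** Here $|K-\xi|\le C$, so a wrong stage costs at most $Ccj$. By (9) it requires $|Z_n|\ge1/C$, which has probability at most $2e^{-n/C}$. The total is $O(c)$. ∎

## Appendix D: Proof of Theorem 3

Run threshold $K$ from level $m\ge1$ until the system empties, and let $\mu_q$ be the service rate used at level $q$. Then (5) becomes

$$T_0=0,\qquad\mu_qT_q=T_{q-1}+\mathbf 1\{q\le m\}.\tag{11}$$

**Episodic policies, $\rho>1$.** Take the two instances $\xi=k\pm\frac12$ from the proof of Theorem 1(iii). By (3), $c\rho^k\asymp1$. The first threshold $K$ is chosen before any reward is seen, so it has the same law in both instances. With $m=1$, (11) gives $\mu_qT_q=\rho^{q-1}$ for $q\le K$.

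If $K\le k$, the first cycle costs at least $\rho^{K-1}F(k+\frac12-K)\ge c\rho^k/C$ in the upper instance. If $K>k$, it costs at least $\rho^ks/2$ in the lower instance. The two expected costs thus sum to at least $1/C$.

**Episodic policies, $\rho=1$.** Let $m=\lfloor\xi(A)/2\rfloor\asymp c^{-1/2}$. Call a cycle *low* if its threshold is below $m$, and *high* otherwise. Let $\zeta$ be the first time the queue reaches $m$ in a high cycle. Let $K$ be the threshold of that cycle, and let $\nu$ count the base completions before $\zeta$. All of these occur in low cycles.

Each high cycle reaches $m$ with probability $1/m$, and each low cycle contains a base completion with probability at least $1/m$. Hence $\nu=\infty$ almost surely on $\{\zeta=\infty\}$.

By (11), a fraction $1-1/\mu^b$ of the expected base completions in a cycle occur exactly at its threshold. In a low cycle each of these costs at least $F(\xi(A)/2)\ge1/C$. Therefore

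$$\mathtt{Cost}(\Delta)\ge\mathbb E_\Delta[\nu]/C\qquad(\Delta\in\Theta_c).\tag{12}$$

Choose $\Delta_1<\Delta_2$ in $\Theta_c$ with $\Delta_2-\Delta_1\asymp c^{1/8}$, and write $\xi_i=\xi(\Delta_i)$. Then $\xi_2-\xi_1\asymp c^{-3/8}$. Let $\bar\xi$ be their midpoint. For the part of the cycle after $\zeta$, (11) gives $\mu_qT_q=m$ for $m\le q\le K$. There are two cases.

- If $K\le\bar\xi$, that part costs at least $mF(\xi_2-\bar\xi)\ge c^{-1/4}/C$ under $\Delta_2$.
- If $K>\bar\xi$, it costs at least $ms\sum_{\xi_1<q<\bar\xi}(q-\xi_1)\ge c^{-1/4}/C$ under $\Delta_1$.

Let $n=\lceil c^{-1/4}\rceil$ and $E=\{\zeta<\infty,\ \nu\le n,\ K\le\bar\xi\}$. The two cases and (12) give
$$\mathtt{Cost}(\Delta_1)+\mathtt{Cost}(\Delta_2)\ge\frac{c^{-1/4}}C\big[\mathbb P_{\Delta_1}(E^c)+\mathbb P_{\Delta_2}(E)\big].$$
The event $E$ depends on the base rewards only through the first $n$. Their Kullback–Leibler divergence is $I=n(\Delta_2-\Delta_1)^2/(2\sigma^2)=O(1)$. By the Bretagnolle–Huber inequality [8, Theorem 14.2], the bracket is at least $e^{-I}/2$. This proves (i).

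**The greedy policy.** By Appendix A, $\mathtt{VAL}(K+1)-\mathtt{VAL}(K)$ depends on the rewards only through $\Delta$. It is affine in $\Delta$, vanishes at $F(K)$, and is positive just above $F(K)$. So whenever the empirical difference of means is at least $B$, the greedy threshold is at least $m:=Q^*(B)$.

With a fixed positive probability, the first busy cycle consists of two arrivals, one base completion and one premium completion, in that order. By the strong law of large numbers, there is a constant $M$ such that all running means of the premium sequence exceed $r^p-M$ with probability at least $1/2$. The first base reward is below $r^p-M-B$ with probability at least $1/C$. These three events are independent, and they are independent of the clocks after the first cycle.

On their intersection, the empirical difference exceeds $B$ until the second base completion. After the first cycle, the policy therefore uses only the premium mode until the queue reaches $m$. For this period (7) holds with $P=1$. Writing $d=m-\xi$, we obtain
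$$\mathtt{Cost}(\Delta)\ge\frac cC\sum_{\xi<q<m}(q-\xi)\sum_{i=0}^{m-q-1}\rho^{-i}.$$
If $\rho<1$, the term $q=\lceil\xi\rceil+1$ gives $c\rho^{-d}/C$, and $\rho^{-d}\asymp e^{(B-\Delta)/\tau}$ by (3). If $\rho=1$, the right side is at least $cd^3/C$, and $d\asymp c^{-1/2}$. This proves (ii). ∎
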